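# The Settling Time of Sharpness-Aware Minimization: Tight Bounds for Bouncing Across Ravines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett, Long and Bousquet proved that Sharpness-Aware Minimization (SAM), run on a convex quadratic with a small enough step size, approaches a two-cycle along the direction of largest curvature. We determine how long this takes. With a constant eigengap and a step size of order $1/\lambda_1$, where $\lambda_1$ is the top eigenvalue of the Hessian, their bound is $\tilde O(\kappa^7+d\kappa^3)$ in condition number $\kappa$ and dimension $d$. We reduce it to $\tilde O(\kappa)$, with logarithmic dependence on $d$ for Gaussian initialization. Our bound covers every step size below $2/\lambda_1$, and lower bounds match its dependence on the accuracy, the initial distance and the initial misalignment. The bounds reveal a slowdown at step size $1/\lambda_1$, where the condition number and the inverse eigengap multiply instead of adding.

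For analytic non-quadratic losses, we also show that SAM converges to a two-cycle from almost every point near a nondegenerate minimum with a simple top eigenvalue, provided the perturbation radius is small.

## 1 Introduction

The solution that a gradient method finds depends on its dynamics as well as on its objective. Sharpness-Aware Minimization (Foret et al., 2021) was designed to favor solutions of low curvature. Given a loss $\ell:\mathbb R^d\to\mathbb R$, a step size $\eta>0$ and a radius $\rho>0$, it iterates

$$w_{t+1}=w_t-\eta\nabla\ell\left(w_t+\rho\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|}\right).\tag{1}$$

Bartlett, Long and Bousquet (2023) explained this preference through an oscillation. On a quadratic, SAM ends up jumping across the minimum along the top eigenvector of the Hessian. On a general smooth loss, such jumps produce a drift that lowers the top eigenvalue. This mechanism operates once the oscillation is established, so we would like to know how soon that happens.

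Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$ be the eigenvalues, let $\kappa=\lambda_1/\lambda_d$, and let $\mu_0=\min\{\eta\lambda_d,\lambda_1^2/\lambda_2^2-1\}$. The main theorem of Bartlett et al. requires $\eta<1/(2\lambda_1)$. In its explicit form (their Theorem 3), it bounds the number of iterations, up to logarithmic factors, by

$$\frac{\kappa^5}{\eta\lambda_d\,\mu_0}+\frac{d}{(\eta\lambda_d)^2\mu_0}.$$

In Sections 3 and 4, we replace this by $1/\mu_0$ times a single logarithm for Gaussian initialization. This is a special case of a bound for general initial densities and all $\eta<2/\lambda_1$. The main difficulty is that the top component of the gradient can become exponentially small while SAM descends, and can lose ground again whenever SAM overshoots. We measure its loss against each other component in units of the rate at which it later recovers against that component.

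In Section 5, we prove lower bounds. They show in particular that the choice $\eta=1/\lambda_1$ can take time of order $\kappa\log^2(R)/g$ from distance $R$, where $g$ is the relative eigengap, while $\eta=1/(2\lambda_1)$ takes time of order $\kappa\log R$ as $R\to\infty$. Section 6 treats non-quadratic losses, and Section 7 lists open problems.

## 2 Additional Related Work

Wen, Ma and Li (2022) proved that, for $\eta<1/\lambda_1$, SAM on a quadratic converges to the same cycle from almost every initialization. They give no rate for this result. Dai, Ahn and Sra (2023) showed that, on smooth strongly convex losses, SAM reaches a neighborhood of the minimum at every step size for which gradient descent is stable. They do not identify the limit. Si and Yun (2023) and Adly and Le (2026) study the residual error caused by a constant radius, and Long and Bartlett (2024) derive an edge of stability for SAM. We know of no earlier improvement of the convergence time of Bartlett et al., and of no earlier lower bound for it.

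Several of our tools come from this literature. The potential $J$ of Section 4.3 is a rescaling of the one found by Bartlett et al. They also observed that one value of the gradient norm annihilates the top component and must be avoided. The invariant sets in part 5 of Lemma 5, and the idea of pairing an overshoot with the step before it, come from the analysis of normalized gradient descent by Arora, Li and Panigrahi (2022), which Wen et al. adapted to SAM. Our measure-zero arguments follow the stable manifold approach of Lee et al. (2016).

## 3 SAM with Quadratic Loss: The Time to Settle

Let $\ell(w)=\frac12w^\top\Lambda w$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, $d\ge2$ and $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. Unless stated otherwise, $0<\eta<2/\lambda_1$. The update (1) exchanges the points $\pm w^\star$, where

$$w^\star=\frac{\eta\rho\lambda_1}{2-\eta\lambda_1}e_1 .$$

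Define

$$g=1-\frac{\lambda_2^2}{\lambda_1^2},\qquad h=\min\{\eta\lambda_d,\;2-\eta\lambda_1\},$$

$$\nu=\max\left\{|1-\eta\lambda_1|,\ \max_{i\ge2}\Big|1-\eta\lambda_i-(2-\eta\lambda_1)\frac{\lambda_i^2}{\lambda_1^2}\Big|\right\},\qquad \bar\nu=\max\{\nu,1/2\}.$$

Here $1-h$ is the contraction factor of gradient descent, and $\nu$ is the norm of the linearization of SAM at $\pm w^\star$. We have $\min\{g,h\}\le1-\nu\le2g$. For an initialization radius $R$, define

$$L=\log\left(\frac4h\Big(1+\frac R\rho\Big)\right),\qquad \Gamma=\frac1g\log\left(1+\frac{g}{|1-\eta\lambda_1|+e^{-L}}\right).$$

Then $2/5\le\Gamma\le\min\{1/|1-\eta\lambda_1|,\,2L/g\}$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

Our main result is the following upper bound.

**Theorem 1.** *Let $\delta\in(0,1/2)$, $R>0$ and $B,K\ge1$. Suppose that $w_0$ has a density $f$, and that*

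- *with probability at least $1-\delta$, both $\|w_0\|\le R$ and $\|w_0\|\le B|w_{0,1}|$, and*
- *there is a function $k$ on the unit sphere, with surface integral at most $K$, such that $\alpha^df(\alpha u)\le k(u)$ for all unit vectors $u$ and all $0<\alpha\le R$.*

*Then, with probability at least $1-2\delta$, there is a sign $\varsigma\in\{-1,1\}$ such that, for all $\epsilon\in(0,1)$ and all*

$$t\ \ge\ C\left(\frac{\Gamma L}{h}+\frac1g\log\frac{2BKL}{\delta gh}\right)+\frac{\log(1/\epsilon)}{\log(1/\bar\nu)},$$

*we have $\|w_t-\varsigma(-1)^tw^\star\|\le\epsilon\|w^\star\|$.*

Bartlett et al. assume that $f\le A$, and that $\|w_0\|\le R$ and $w_{0,1}^2\ge q$ with probability at least $1-\delta$. This implies our hypotheses with $B=R/\sqrt q$ and $K=\max\{1,dA\,\mathrm{vol}\{\|w\|\le R\}\}$.

For $w_0\sim\mathcal N(0,\sigma^2I)$, we may take $R=\sigma\sqrt{2d/\delta}$ and $B=\sqrt{8d}\,\delta^{-3/2}$. We may also take $K=\sqrt d$, because the density of $\log\|w_0\|$ is at most $\sqrt{d/\pi}$ by Stirling's formula. This gives a corollary that includes every step size treated by Bartlett et al.

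**Theorem 2.** *If $w_0\sim\mathcal N(0,\sigma^2I)$ and $|1-\eta\lambda_1|\ge1/2$, then the conclusion of Theorem 1 holds for all*

$$t\ge C\left(\frac1h+\frac1g\right)\log\frac{d(1+\sigma/\rho)}{\delta\epsilon gh}.$$

To state the lower bounds, let $\mathrm{err}_t=\min_\pm\|w_t\pm w^\star\|/\|w^\star\|$. Let $T(w_0)$ be the first $t$ with $\mathrm{err}_t\le1/2$, or infinity if there is none.

**Theorem 3.**

1. *(Step size.) If $\eta\ge2/\lambda_1$ and $w_{0,1}\ne0$, the iterates are unbounded.*
2. *(Accuracy.) For almost every $w_0$, $\lim_{t\to\infty}\mathrm{err}_t^{1/t}=\nu$.*
3. *(Distance.) Suppose $h\le1/2$. For each unit vector $u$ with no zero coordinate, $T(Ru)\ge L/(9h)$ for all large $R$. If also $g\le1/50$, there is a spectrum in dimension five, with the same largest, second largest and smallest eigenvalues, for which $T(Ru)\ge c\,\Gamma L/h$ for each such $u$ and all large $R$.*
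4. *(Misalignment.) If $g\le1/50$ and $w_0=\frac{\eta\rho\lambda_2}{2-\eta\lambda_2}(e_2+e_1/B)$, then $T(w_0)\ge c\log(B)/g$ for all large $B$.*

Thus the range of step sizes in Theorem 1 cannot be enlarged, and the coefficient of $\log(1/\epsilon)$ is exact whenever $\nu\ge1/2$. The terms $\Gamma L/h$ and $\log(B)/g$ are of the right order in the worst case. At $\eta=1/\lambda_1$ we have $\Gamma\sim L/g$ as $R\to\infty$, which gives the slowdown described in the introduction.

The proof of Theorem 1 follows SAM through three stages. It first descends for $O(L/h)$ steps, and on average each of these creates a misalignment that takes $O(\Gamma)$ steps to repair. The top component then recovers. Finally, the iterates contract to the cycle.

## 4 Proof of Theorem 1

Put

$$a=\eta\lambda_1,\qquad \xi=|1-a|,\qquad \beta=\frac1{2-a},\qquad x_i=\frac{\lambda_i}{\lambda_1},\qquad y_i=1-x_i^2 .$$

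We track the rescaled gradient $v_t=\Lambda w_t/(\eta\rho\lambda_1^2)$, and write $r_t=\|v_t\|$ and $s_t=1/r_t$. The cycle becomes $\pm\beta e_1$, and (1) becomes

$$v_{t+1,i}=m_{t,i}v_{t,i},\qquad m_{t,i}=1-ax_i-s_tx_i^2 .\tag{2}$$

We write $[z]_+=\max\{z,0\}$, and $v^\perp$ for the part of $v$ orthogonal to $e_1$. Theorem 1 will follow from a deterministic statement.

**Theorem 4.** *Suppose that $0<\|w_0\|\le R$ and $\|w_0\|\le B|w_{0,1}|$, and let $\Delta\in(0,1]$. If $a<1$, suppose also that*

$$|\log(\xi r_t)|\ge\Delta\quad\text{for all }t.\tag{3}$$

*Then there are a sign $\varsigma$ and an integer $T\le C\big(\frac{\Gamma L}h+\frac1g\log\frac{2B}{\Delta gh}\big)$ such that, for all $t\ge T$,*

$$\|w_t-\varsigma(-1)^tw^\star\|\le\bar\nu^{\,t-T}\|w^\star\| .$$

Define

$$M_t=-m_{t,1}=s_t+a-1,\qquad p_i=(1-x_i)\big(1+(1-a)x_i\big).$$

Direct calculation gives $m_{t,i}=p_i-M_tx_i^2$ and $1-M_t=1/\beta-1/r_t$, and

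$$0\le p_i\le y_i,\qquad 1-p_i=x_i\big(a(1-x_i)+x_i\big)\ge\max\{x_i^2,\,ax_i/2\}.\tag{4}$$

Under the hypotheses of Theorem 4, $M_t$ never vanishes. Hence $v_{t,1}\ne0$, and all iterates are defined. The ratios $z_{t,i}=|v_{t,i}/v_{t,1}|$ satisfy

$$z_{t+1,i}=\left|x_i^2-\frac{p_i}{M_t}\right|z_{t,i}.\tag{5}$$

We also use the inequalities $\xi\le1-h$, $1/a\le1/h$, $1/2<\beta\le1/h$, $\kappa\le2/h$ and $r_0\le R/(a\rho)\le e^L/4$.

### 4.1 Basic properties

The first lemma controls the size of the gradient.

**Lemma 5.**

1. *$r_{t+1}\le\max\{M_t,1-h\}\,r_t=\max\{1-(1-a)r_t,\ (1-h)r_t\}$.*
2. *$r_t\le e^L$ for all $t$.*
3. *If $a\ge1$, then $[r_{t+1}-\beta]_+\le(1-h)[r_t-\beta]_+$.*
4. *If $a<1$, then $r_t\le1$ implies $r_{t+1}\le1$ and $M_t\ge a$, while $r_{t+1}>1$ implies $r_{t+1}\le e^{-h}r_t$. Hence $t_1:=\min\{t:r_t\le1\}\le\lceil L/h\rceil$.*
5. *If $a<1$ and $y\in[0,1]$, then $W_t(y):=(\sum_{i:y_i>y}v_{t,i}^2)^{1/2}$ satisfies $W_{t_1+k}(y)\le\max\{(1-h)^k,1-y\}$ for all $k\ge0$.*

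*Proof.* The multiplier in (2) decreases with $x_i$, so $-M_t\le m_{t,i}\le1-h$. This proves part 1. Part 4 follows, and so does part 3, since $1+(a-1)\beta=\beta$. Part 1 also gives $r_t\le\max\{r_0,1,\beta\}\le e^L$.

For part 5, $a<1$ implies $|m_{t,i}|\le\max\{1-h,s_tx_i^2\}$. Since $s_tW_t(y)\le1$, we get $W_{t+1}(y)\le\max\{(1-h)W_t(y),1-y\}$. Now use $W_{t_1}(y)\le1$. ∎

### 4.2 The initial descent

We first show that (3) is likely to hold. Until the norm crosses $1/\xi$, it depends monotonically on the scale of the initialization. This reduces the question to one dimension.

**Lemma 6.** *Let $a<1$ and $0<\Delta\le h/4$. Under the hypotheses of Theorem 1, the probability that $\|w_0\|\le R$ and (3) fails is at most $4\Delta KL/h$.*

*Proof.* Suppose that (3) first fails at time $t$. Then $r_t>e^{-\Delta}/\xi\ge e^{a-\Delta}>1$. By part 4 of Lemma 5, we have $t<L/h$, and $r_j\ge e^hr_t>1/\xi$ for all $j<t$. So $w_0$ belongs to

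$$\mathcal E_t=\{w_0:\ r_j>1/\xi\text{ for all }j<t,\ \ |\log(\xi r_t)|<\Delta\}.$$

Suppose that $w_0$ and $w_0'=\alpha w_0$ both lie in $\mathcal E_t$, with $\alpha\ge1$. We claim that $|v'_{j,i}|\ge\alpha|v_{j,i}|$ for all $i$ and all $j\le t$. This holds at $j=0$. If it holds at some $j<t$, then $s_j'\le s_j<\xi$. Hence $m'_{j,i}\ge m_{j,i}\ge m_{j,1}>0$, and it holds at $j+1$.

It follows that $r_t'\ge\alpha r_t$, and so $\log\alpha<2\Delta$. Thus each ray meets $\mathcal E_t$ in a set of measure at most $2\Delta$ with respect to $d\alpha/\alpha$. In polar coordinates,

$$\Pr[w_0\in\mathcal E_t,\ \|w_0\|\le R]=\int\!\!\int_0^R\mathbf 1_{\mathcal E_t}(\alpha u)\,\alpha^df(\alpha u)\,\frac{d\alpha}{\alpha}\,du\le2\Delta K .$$

There are at most $2L/h$ possible values of $t$. ∎

For the rest of Section 4, we assume the hypotheses of Theorem 4 and set

$$t_0=\lceil6L/h\rceil,\qquad Z_t(y)=\Big(\sum_{i:y_i\le y}z_{t,i}^2\Big)^{1/2}.$$

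The next lemma bounds the logarithmic loss of the top component against component $i$ in proportion to $y_i$.

**Lemma 7.** *There is an $n$ with $0<n\le C\big(\frac{\Gamma L}h+\frac1g\log\frac3\Delta\big)$ such that $Z_{t_0}(y)\le Be^{ny}$ for all $y\ge0$.*

*Proof.* Let $H(t,n)$ be the statement that $Z_t(y)\le Be^{ny}$ for all $y\ge0$. Then $H(0,0)$ holds, because $r_0/|v_{0,1}|\le\|w_0\|/|w_{0,1}|$.

Let $\psi(u)=g^{-1}\log(1+g/u)$, so that $\Gamma=\psi(\xi+e^{-L})$. This function is decreasing, and for $k\ge1$,

$$\psi(u)\le\frac1u,\qquad\psi(u/k)\le\min\Big\{k\psi(u),\ \psi(u)+\frac{\log k}g\Big\}.\tag{6}$$

For $y<g$ we have $Z_t(y)=1$. For $y\ge g$ and $y_i\le y$, concavity of the logarithm shows that the factor in (5) is at most $1+y/|M_t|\le e^{y\psi(|M_t|)}$. Therefore $H(t,n)$ implies $H(t+1,n+\psi(|M_t|))$. We call $\psi(|M_t|)$ the cost of step $t$.

If $a\ge1$, then $M_t=\xi+s_t\ge\xi+e^{-L}$, so $n=\Gamma t_0$ suffices. Assume now that $a<1$.

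*Steps $t<t_1$.* Put $\zeta_t=\log(\xi r_t)$. Since $\coth u\le1+1/u$ for $u>0$,

$$|M_t|=|s_t-\xi|=(s_t+\xi)\tanh\frac{|\zeta_t|}2\ge\frac{\xi+e^{-L}}{1+2/|\zeta_t|}.$$

By Lemma 5, these $\zeta_t$ are at least $h$ apart. So for each $j\ge0$, at most two of them satisfy $jh\le|\zeta_t|<(j+1)h$. By (3) and (6), a step with $j=0$ costs at most $\Gamma+g^{-1}\log(3/\Delta)$, and a step with $j\ge1$ costs at most $\Gamma(1+2/(jh))$. The total cost is at most

$$\Gamma t_0+\frac{4\Gamma}h(1+\log t_0)+\frac2g\log\frac3\Delta .\tag{7}$$

*Steps $t=t_1+k<t_0$, with $k\ge0$.* Here $M_t\ge a$. We first increase $n$ by $n_*=\frac4a\log\frac2{a^2}$. Call the step *free* if

$$M_t\le\tfrac23\big(1-(1-h)^k\big).$$

A step that is not free costs at most $1/a$ if $k=0$. If $k\ge1$, it costs at most $\frac32(1+\frac1{kh})$, since $(1-h)^k\le1/(1+kh)$. Including $n_*$, these contributions total at most

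$$n_*+\frac1a+\frac32\Big(t_0+\frac{1+\log t_0}h\Big).\tag{8}$$

We claim that at a free step, $H(t,n)$ implies $H(t+1,n)$ whenever $n\ge n_*$. Write $M=M_t\in[a,1)$, and set

$$y'=\frac{3M}{2(1+M)},\qquad y''=\frac{2M}{1+M}.$$

If $y_i\le y''$, then $-1\le p_i/M-x_i^2\le y_i/M+y_i-1\le1$. Hence $Z_{t+1}(y)\le Z_t(y)$ for $y\le y''$.

To handle $y>y''$, note that $(1-h)^k\le1-3M/2\le1-y'$, and that $r_t=1/(1-a+M)\ge1/(1+M)$. Part 5 of Lemma 5 gives

$$W_t(y')\le1-y'=\frac{1-M/2}{1+M}\le(1-M/2)\,r_t .$$

Consequently $|v_{t,1}|Z_t(y')\ge r_t-W_t(y')\ge Mr_t/2$. Also $r_{t+1}\le r_t$, because $M<1$. Therefore

$$Z_{t+1}(y)\le\frac{r_t}{M|v_{t,1}|}\le\frac2{M^2}Z_t(y')\le\frac2{a^2}Be^{ny'}\le Be^{ny''}.$$

The last inequality uses $y''-y'\ge a/4$ and $n\ge n_*$. This proves the claim.

So we may take $n$ to be the sum of (7) and (8). The stated bound follows from $\log t_0\le CL$, $n_*\le CL/h$ and $\Gamma\ge2/5$. ∎

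### 4.3 An exact identity for the potential

In our coordinates, the potential of Bartlett et al. is

$$J(v)=\tfrac12Q(v)-\|v\|,\qquad Q(v)=\sum_{i=1}^d\frac{2-ax_i}{x_i^2}v_i^2 .$$

Since $Q(v)\ge\|v\|^2/\beta$,

$$J(v_t)\ \ge\ \frac{(r_t-\beta)^2}{2\beta}-\frac\beta2\ =\ r_t^2\Big(\frac a2-M_t\Big).\tag{9}$$

Their descent inequality is (10) below with the term $D_t$ dropped. We keep this term because it controls consecutive overshoots.

**Lemma 8.** *Let $D_t=r_{t+1}+\langle v_{t+1},v_t\rangle/r_t$. Then $D_t\ge[r_{t+1}-M_tr_t]_+$, and*

$$J(v_{t+1})=J(v_t)-D_t-\frac a2\sum_i\frac{(1+m_{t,i})^2v_{t,i}^2}{x_i}.\tag{10}$$

*For all $t\ge t_0$, we have $J(v_t)\le0$, $r_t\le2\beta$ and $M_t\ge a/2$. Moreover, $\sum_{t\ge t_0}D_t\le\beta/2$.*

*Proof.* The Cauchy–Schwarz inequality gives $D_t\ge0$, and $m_{t,i}\ge-M_t$ gives $D_t\ge r_{t+1}-M_tr_t$. Since $r_t-r_{t+1}=-D_t+s_t\sum_i(1+m_{t,i})v_{t,i}^2$,

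$$J(v_{t+1})-J(v_t)=-D_t+\sum_i\frac{(1+m_{t,i})v_{t,i}^2}{2x_i^2}\Big[(2-ax_i)(m_{t,i}-1)+2s_tx_i^2\Big].$$

By (2), the bracket equals $-ax_i(1+m_{t,i})$. This proves (10).

Write $Q=Q(v_t)$. Then $Q-r_t=\sum_i(1+m_{t,i})v_{t,i}^2/x_i^2$. Also $ax_i(2-ax_i)\ge1-(1-h)^2\ge h$, so $\sum_iv_{t,i}^2/(ax_i^3)\le Q/h$. By the Cauchy–Schwarz inequality and $Q\le2\kappa^2r_t^2$,

$$\frac a2\sum_i\frac{(1+m_{t,i})^2v_{t,i}^2}{x_i}\ge\frac{h(Q-r_t)^2}{2Q}=h\Big(J(v_t)+\frac{r_t^2}{2Q}\Big)\ge h\Big(J(v_t)+\frac1{4\kappa^2}\Big).$$

Hence

$$4\kappa^2J(v_t)+1\le(1-h)^t(4\kappa^4r_0^2+1)\le e^{6L-ht},$$

so $J(v_t)\le0$ for $t\ge t_0$. The remaining claims follow from (9) and (10). ∎

### 4.4 Recovering the top direction

Call step $t$ an *overshoot* if $r_t>\beta$, or equivalently $M_t<1$. For $i\ge2$, let

$$q_i=\max\{p_i,\,x_i^2,\,3/4\}<1 .$$

A step that is not an overshoot multiplies $z_{t,i}$ by at most $q_i$. The next lemma shows that all the overshoots together cost a delay of $O(1/a)$ steps and a factor of $O(1/a)$, however close $q_i$ is to one.

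**Lemma 9.** *For $i\ge2$ and $t'\ge t\ge t_0$,*

$$z_{t',i}\le\frac{41}a\,q_i^{\,t'-t-260/a}\,z_{t,i}.$$

*Proof.* We drop the index $i$. For $k\ge t_0$ we have $M_k>0$, so the factor in (5) at step $k$ is at most

$$\max\{x^2,p/M_k\}\le q/\min\{M_k,1\}.\tag{11}$$

If $a\ge1$, then $\beta\ge1$, and so $[1-M_k]_+\le[r_k-\beta]_+$. Lemma 5 gives $\sum_{k\ge t_0}[1-M_k]_+\le e^{-5L}/h\le1/2$. Hence $\prod_{k\ge t_0}\min\{M_k,1\}\ge1/2$, and the claim follows.

Assume now that $a<1$, so that $1/2<\beta<1$. We need three facts.

*(i) If $M_{k-1}\ge1$, then $M_{k-1}M_k\ge1$.* Lemma 5 gives $s_k\ge s_{k-1}/M_{k-1}=1+\xi/M_{k-1}$. Hence $M_k\ge a+\xi/M_{k-1}\ge1/M_{k-1}$.

*(ii) Let $\mathcal O$ be the set of $k>t_0$ for which both $k-1$ and $k$ are overshoots. Then $\prod_{k\in\mathcal O}M_k^{-1}\le e^3$.* For $k\in\mathcal O$, we have $M_{k-1}r_{k-1}=1-\xi r_{k-1}\le\beta$, so $r_k-\beta\le D_{k-1}$. By Lemma 8, the numbers $r_k-\beta$ sum to at most $\beta/2$ over $\mathcal O$. Therefore the numbers $1-M_k=(r_k-\beta)/(\beta r_k)$ sum to at most $1$, and each is at most $1/(3\beta)\le2/3$. On this range, $\log(1/M_k)\le3(1-M_k)$.

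*(iii) For $0<\omega\le1/2$, we have $\sum_{k\ge t_0}[\log(\omega/M_k)]_+\le130\,\omega/a$.* For $u\le1/2$, let $N(u)$ be the number of $k\ge t_0$ with $M_k\le u$. By Lemma 8, $N(u)=0$ for $u<a/2$. At a step counted by $N(u)$, every $1+m_{k,j}$ is at least $1/2$, and $r_k>1/2$. So (10) shows that this step lowers $J$ by at least $a/32$. On the other hand, (9) and $r_k\le2$ give $J(v_k)\ge-4u$. Since $J$ is nonincreasing and $J(v_{t_0})\le0$, we obtain, for $a/2\le u\le1/2$,

$$N(u)\le1+128u/a\le130u/a .$$

The sum in (iii) equals $\int_0^\omega N(u)\,du/u$, which proves (iii).

Now set $\omega=2(1-q)\le1/2$. By (4), $p+x^2\le1$. Thus $px^2$ is at most each of $1-p$, $1-x^2$ and $1/4$, and so $px^2\le1-q\le\omega q^2$.

Among the steps $t,\dots,t'-1$, pair each overshoot with the preceding step, provided that step is in the range and is not an overshoot. These pairs are disjoint. By (11) and (i), the product of the two factors in a pair $(k-1,k)$ is at most

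$$\max\{x^4,\ p^2,\ px^2/M_k\}\le q^2\max\{1,\omega/M_k\}.$$

An unpaired overshoot either belongs to $\mathcal O$ or is the first step $t$, where $1/M_t\le2/a$. Every other step contributes at most $q$. By (ii) and (iii),

$$z_{t',i}\le\frac{2e^3}a\,e^{260(1-q)/a}\,q^{t'-t}z_{t,i}.$$

Finally, $2e^3<41$ and $e^{1-q}\le1/q$. ∎

For small eigenvalues, the rate $q_i$ is too slow to undo the loss allowed by Lemma 7 within our time bound. However, these components can dominate the gradient only when $M_t$ is large, and then their ratios shrink by a constant factor per step. Let $\tau_t=\|v_t^\perp\|/|v_{t,1}|$.

**Lemma 10.** *With $n$ as in Lemma 7, there is a time $t_3$ with $t_0\le t_3\le C\big(t_0+n+\frac1g\log\frac{82B}a\big)$ and $\tau_{t_3}\le2$.*

*Proof.* Call an index $i\ge2$ *high* if $x_i\ge1/4$, and *low* otherwise. For high $i$, (4) gives $q_i\le e^{-y_i/16}$. Let

$$t_2=t_0+\left\lceil\frac{260}a+32n+\frac{16}g\log\frac{82B}a\right\rceil .$$

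For $t\ge t_2$ and high $i$, Lemma 9 and $y_i\ge g$ give $z_{t,i}\le e^{-2ny_i}z_{t_0,i}/(2B)$. By Lemma 7,

$$\sum_{i\text{ high}}z_{t,i}^2\le\frac1{4B^2}\sum_ie^{-4ny_i}z_{t_0,i}^2=\frac1{4B^2}\int_0^\infty4ne^{-4ny}Z_{t_0}(y)^2\,dy\le\frac12 .\tag{12}$$

The same two lemmas give $(\sum_{i\text{ low}}z_{t_2,i}^2)^{1/2}\le41Be^n/a$. Put $k=\lceil\log_2(41Be^n/a)\rceil$.

Suppose first that $M_t>2$ for all $t_2\le t<t_2+k$. By (11), each of these steps multiplies every low ratio by at most $1/2$. Together with (12), this gives $\tau_{t_2+k}^2\le3/2$.

Otherwise, $M_t\le2$ for some $t$ in this range, and so $s_t\le3$. Since $J(v_t)\le0$,

$$16\sum_{i\text{ low}}v_{t,i}^2\le Q(v_t)\le2r_t\le6r_t^2 .$$

With (12), this gives $\frac58r_t^2\le\frac32v_{t,1}^2$. Hence $\tau_t\le2$. ∎

### 4.5 Putting the stages together

*Proof of Theorem 4.* For $t\ge t_0$ we have $M_t>0$, so $\mathrm{sign}(v_{t,1})=\varsigma(-1)^t$ for a fixed sign $\varsigma$. Define

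$$b_t=|v_{t,1}|-\beta,\qquad E_t=\|v_t-\varsigma(-1)^t\beta e_1\| .$$

From $|v_{t+1,1}|=M_t|v_{t,1}|$ we obtain

$$b_{t+1}=(a-1)b_t-\phi_t,\qquad0\le\phi_t:=1-(1+\tau_t^2)^{-1/2}\le\tau_t^2/2 .\tag{13}$$

Let $\mu=\min\{g,h\}/4$. By (4), $q_i\le1-\mu$ for all $i\ge2$. Set $t_4=t_3+\lceil260/a\rceil$. Lemmas 9 and 10 give

$$\tau_{t_4+k}\le\frac{82}a(1-\mu)^k .$$

We also have $|b_{t_4}|\le\beta\le1/\mu$, $1/a\le1/\mu$ and $\xi\le1-\mu$. Unrolling (13) therefore gives $|b_{t_4+k}|\le C\mu^{-3}(1-\mu)^k$. Since $E_t\le|b_t|+2\beta\tau_t$, a bound of the same form holds for $E_{t_4+k}$. So there is a $T\le t_4+C\mu^{-1}\log(1/\mu)$ such that

$$E_{T+k}\le\frac\mu{32}(1-\mu)^k\qquad\text{for all }k\ge0.\tag{14}$$

By Lemmas 7 and 10, this $T$ satisfies the bound in the theorem.

It remains to improve the rate to $\bar\nu$. For $t\ge T$ we have $r_t\ge|v_{t,1}|\ge1/4$, so $|s_t-1/\beta|\le8E_t$. For $i\ge2$, it follows that

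$$|m_{t,i}|\le\bar\nu+8E_t\le\bar\nu e^{16E_t}.$$

By (14), $\sum_{t\ge T}16E_t\le1/2$. Hence $\|v_{T+k}^\perp\|\le\frac\mu{16}\bar\nu^k$. Multiplying this bound by (14), and using $\tau_t\le4\|v_t^\perp\|$, gives $\phi_{T+k}\le\frac{\mu^2}{64}\bar\nu^k(1-\mu)^k$. Since $\xi\le\bar\nu$ and $\bar\nu\ge1/2$, (13) now yields

$$|b_{T+k}|\le\frac\mu{32}\bar\nu^k+\frac{\mu^2}{64}\bar\nu^{k-1}\sum_{j\ge0}(1-\mu)^j\le\frac\mu{16}\bar\nu^k .$$

Thus $E_{T+k}\le\frac\mu8\bar\nu^k$. The relative error of $w_{T+k}$ is at most $\kappa E_{T+k}/\beta\le4E_{T+k}/h\le\bar\nu^k$. ∎

*Proof of Theorem 1.* Take $\Delta=\delta h/(4KL)$. By Lemma 6, the hypotheses of Theorem 4 hold with probability at least $1-2\delta$. Substituting $\Delta$ into that theorem gives the result. ∎

## 5 Proof of Theorem 3

Write (2) as $v_{t+1}=F(v_t)$, and let $X=\mathrm{diag}(x_1,\dots,x_d)$. Then

$$DF(v)=I-aX-\frac{X^2}{\|v\|}+\frac{X^2vv^\top}{\|v\|^3}.\tag{15}$$

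At $v=re_j$ this matrix is diagonal. Its $j$th entry is $1-ax_j$, and its other entries are $1-ax_i-x_i^2/r$. Since $x_1\ne x_2$, we can choose $j$ and $r$ to make it invertible. The determinant is analytic on the connected set $\mathbb R^d\setminus\{0\}$, so it is nonzero almost everywhere. By the inverse function theorem, a $C^1$ map with this property pulls null sets back to null sets.

We also need a standard cone estimate. We state it for perturbations of $F$, for use in Section 6.

**Lemma 11.** *Let $S\subset\mathbb R^d\setminus\{0\}$ be compact. Suppose that, for each $\bar v\in S$, $DF(\bar v)e_1=\pm Ae_1$, and $DF(\bar v)$ maps $e_1^\perp$ into itself with norm at most $A'<A$. Fix $A''\in(A',A)$. Then the following holds for all small enough $\varepsilon>0$.*

*Let $G$ be a $C^1$ map with $\|DG-DF\|\le\varepsilon$ within distance $4\varepsilon$ of $S$. Suppose that two orbits of $G$ stay within $\varepsilon$ of $S$, and that their difference $\chi_t$ satisfies $\chi_0^\perp=0$ and $|\chi_{t,1}|\le2\varepsilon$ for all $t$. Then $|\chi_{t,1}|\ge(A'')^t|\chi_{0,1}|$.*

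*Proof.* Assume inductively that $\|\chi_t^\perp\|\le|\chi_{t,1}|$. Then $\|\chi_t\|\le3\varepsilon$, so the segment joining the two iterates lies within $4\varepsilon$ of a single $\bar v\in S$. Integrating $DG$ along this segment gives

$$\|\chi_{t+1}-DF(\bar v)\chi_t\|\le o(1)\,|\chi_{t,1}|,$$

uniformly as $\varepsilon\to0$. For small $\varepsilon$, this implies $|\chi_{t+1,1}|\ge A''|\chi_{t,1}|\ge\|\chi_{t+1}^\perp\|$. ∎

*Proof of part 1.* If $a\ge2$, then $M_t\ge1+s_t$. If the $r_t$ were bounded, $|v_{t,1}|$ would grow geometrically, which is a contradiction. ∎

*Proof of part 2.* Applying Theorem 1 to a Gaussian and letting $\delta\to0$ shows that almost every orbit converges to the cycle. Because $F$ pulls null sets back to null sets, almost every orbit also avoids the coordinate hyperplanes. For such an orbit, (2) gives

$$\|v_t^\perp\|^{1/t}\to\nu_\perp:=\max_{i\ge2}|1-ax_i-x_i^2/\beta| ,$$

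and (13) gives $\limsup|b_t|^{1/t}\le\nu$. This proves the claim when $\nu=\nu_\perp$.

Suppose instead that $\nu=\xi>\nu_\perp$. By (13), $b_t/(a-1)^t$ converges. If the limit is nonzero, the claim follows. If it is zero, then $b_t=\sum_{k\ge t}(a-1)^{t-k-1}\phi_k$ for large $t$, and so $\limsup E_t^{1/t}\le\nu_\perp$. Call an orbit with this last property *fast*.

Apply Lemma 11 with $G=F$, $S=\{\pm\beta e_1\}$, $A=\xi$ and $A'=\nu_\perp$. Consider the points within $\varepsilon$ of $\beta e_1$ whose orbits are fast and stay within $\varepsilon$ of $S$. By the lemma, each line parallel to $e_1$ contains at most one such point. By Fubini's theorem, they form a null set. Every fast orbit enters this set, so the initial points of fast orbits also form a null set. ∎

For the last two parts, note that $\mathrm{err}_t\le1/2$ implies $r_t\le3\beta/2$ and $z_{t,i}\le1$ for all $i$. We may assume that $T(w_0)<\infty$, so that $M_t\ne0$ before that time.

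*Proof of part 3.* In this proof, $O(1)$ denotes a quantity that stays bounded as $R\to\infty$ with everything else fixed. For example, $L=\log R+O(1)$.

Choose $j\in\{1,d\}$ with $|1-ax_j|=1-h$. As long as $s_t\le h/2$, we have $|m_{t,j}|\ge1-3h/2\ge e^{-3h}$. Put $t_*=\lfloor L/(9h)\rfloor$. For large $R$, induction gives

$$r_t\ge|v_{0,j}|e^{-L/3}\ge e^{L/2}\qquad\text{for all }t\le t_* .$$

Hence $T(Ru)>t_*$, which is the first claim. If $\xi\ge10^{-3}$, then $\Gamma\le10^3$, and the second claim follows too.

Assume that $\xi<10^{-3}$. Then $h=ax_d$, so $x_d<0.51$. Set $y=\max\{g,20\xi\}\le1/50$. In dimension five, choose the two free eigenvalues so that $y\le y_3<y_4\le2y$. For $i=3,4$, we have $0.49y\le p_i\le2y$ and

$$m_{t,i}=x_i^2(s^{(i)}-s_t),\qquad s^{(i)}:=(1-ax_i)/x_i^2>0 .$$

Take $y_3$ and $y_4$ close enough that $\omega:=|\log(s^{(3)}/s^{(4)})|\in(0,h/2)$. We bound the factor in (5) from below for $i=3,4$, in four cases.

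- Suppose $t<t_*$. Then $|M_t|\le\xi':=\xi+e^{-L/2}$, and $\xi'\le y/19$ for large $R$. The factor is at least $0.49y/\xi'-1\ge y/(3\xi')$.
- Suppose $t\ge t_*$ and $s_t\le y/20$. Then $|M_t|\le y/10$, and the factor is at least $1$.
- Suppose $s_t\ge1/4$. Then $M_t\ge1/5$, and the factor is at least $1-12y\ge e^{-24y}$.
- Suppose $y/20<s_t<1/4$. By part 1 of Lemma 5, the set $\{r\le4\}$ is invariant, and $r_{t+1}\le(1-h)r_t$ outside it. So there are $O(1)$ such steps, and their values $\log s_t$ are at least $h>2\omega$ apart. Consequently, for at least one $i\in\{3,4\}$, all these values are at distance at least $\omega/2$ from $\log s^{(i)}$. For that $i$, the product of these factors is at least $e^{-O(1)}$.

For this index $i$ and $t=T(Ru)$, we obtain

$$0\ge\log z_{t,i}\ge t_*\log\frac y{3\xi'}-24yt-O(1).$$

It therefore suffices to show that $y^{-1}\log(y/(3\xi'))\ge\Gamma/20$ for large $R$. If $y=20\xi$, the left side is at least $1/(20\xi)\ge\Gamma/20$. If $y=g$ and $\xi>0$, use $\xi'\to\xi$ and the inequality $\log(u/3)\ge\frac12\log(1+u)$ for $u=g/\xi\ge20$. If $\xi=0$, the left side is $(L/2+O(1))/g$, while $\Gamma=(L+O(1))/g$. ∎

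*Proof of part 4.* As $B\to\infty$, we have $v_0\to\beta'e_2$, where $\beta'=x_2^2/(2-ax_2)<\beta$, and $J(v_0)\to-\beta'/2$. We claim that, for large $B$, $M_t\ge1/2$ for all $t$.

If $a\ge1$, then $r_0<\beta$, and Lemma 5 gives $M_t\ge1$. If $a<1$, then $\beta'/\beta\ge x_2^3\ge1-3g/2$. So (9) and (10) give

$$(r_t-\beta)^2\le2\beta J(v_0)+\beta^2\le2g\beta^2\le\beta^2/25 .$$

Hence $1-M_t\le1/(6\beta)\le1/3$, which proves the claim.

By (5), $z_{t+1,2}\ge(1-3g)z_{t,2}\ge e^{-4g}z_{t,2}$. Since $z_{0,2}=x_2B$, we conclude that $T(w_0)\ge\log(x_2B)/(4g)$. ∎

## 6 Bouncing Across Non-Quadratic Ravines

Bartlett et al. raised the question of whether SAM avoids the suboptimal stationary points of $J$ when the loss is only locally quadratic. The next theorem shows that it does so near a nondegenerate minimum, which we place at the origin. Its conclusion is asymptotic, unlike that of Theorem 1.

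**Theorem 12.** *Let $\ell$ be $C^2$ on an open ball $V$ centered at $0$, where $V=\mathbb R^d$ is allowed. Suppose that $\nabla\ell(0)=0$, that $\nabla^2\ell(0)=\Lambda$ is as in Section 3, and that*

$$\vartheta:=\sup_{w\in V}\|I-\eta\nabla^2\ell(w)\|<1 .$$

*Let $U=\frac12V$. For all small enough $\rho$, SAM has an attracting two-cycle whose points are $\pm w^\star+o(\rho)$. If the Jacobian of the update (1) is invertible almost everywhere in $U$, then SAM converges to this cycle from almost every $w_0\in U$, with asymptotic linear rate at most $\nu+o(1)$. If $\ell$ is real analytic, the invertibility condition holds for all small enough $\rho$.*

For every $0<\eta<2/\lambda_1$, the condition $\vartheta<1$ holds on a small enough ball.

*Proof.* We have $\|w_{t+1}\|\le\vartheta\|w_t\|+2\rho$. So $U$ is invariant for small $\rho$, and every orbit eventually satisfies $\|w_t\|\le3\rho/(1-\vartheta)$. In the coordinates $v=\Lambda w/(\eta\rho\lambda_1^2)$, every orbit therefore eventually stays in a ball $\mathcal B$ that does not depend on $\rho$.

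Let $F_\rho$ denote the update in these coordinates. As $\rho\to0$, uniformly for bounded $z$, we have $\nabla^2\ell(\rho z)\to\Lambda$ and $\|\nabla\ell(\rho z)/\rho-\Lambda z\|\le o(1)\|z\|$. Hence $F_\rho\to F$ uniformly on $\mathcal B\setminus\{0\}$, and in $C^1$ on compact sets that omit $0$.

In particular, $\det DF_\rho$ is not identically zero for small $\rho$. This proves the last claim of the theorem. Under the invertibility condition, almost no orbit hits the origin, and we disregard those that do.

*The candidate limits.* For each distinct value $x\in\{x_1,\dots,x_d\}$, let $S_x$ be the sphere of radius $\beta_x=x^2/(2-ax)$ in the corresponding eigenspace. The union of these spheres is the zero set of $F(v)+v$. On $S_x$ we have $J=-\beta_x/2$, and these values are distinct. Let $\mathcal N_\varepsilon$ be the open $\varepsilon$-neighborhood of the union. We fix a small $\varepsilon$, and then take $\rho$ small.

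*Each orbit eventually stays near one sphere.* By (10),

$$J(F(v))\le J(v)-\tfrac a2\|F(v)+v\|^2 .$$

Also $\|F(v)+v\|\ge x_d^2-2\|v\|$, which controls the decrease near the origin. By compactness, there is a $\gamma>0$ such that $F$ lowers $J$ by at least $2\gamma$ on $\mathcal B\setminus(\mathcal N_\varepsilon\cup\{0\})$. Decrease $\gamma$ until it is smaller than every gap between the values $\beta_x/2$. We can then choose $\varepsilon'<\varepsilon$ so that the following hold for all small $\rho$.

- A step of $F_\rho$ from $\mathcal B\setminus\mathcal N_\varepsilon$ lowers $J$ by at least $\gamma$.
- A step from $\mathcal B\setminus\mathcal N_{\varepsilon'}$ lowers $J$ by at least a fixed positive amount.
- On the $\varepsilon'$-neighborhood of $S_x$, and on its image under $F_\rho$, we have $|J+\beta_x/2|<\gamma/2$.

Since $J$ is bounded below, every orbit visits $\mathcal N_{\varepsilon'}$ infinitely often. Suppose that consecutive visits are near $S_x$ and $S_{x'}$, with $k$ iterates outside $\mathcal N_\varepsilon$ between them. The three properties give

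$$-\beta_{x'}/2<-\beta_x/2+\gamma-k\gamma .$$

Thus $\beta_{x'}\ge\beta_x$, so the sphere visited is eventually constant, and from then on $k=0$. For small $\varepsilon$ and $\rho$, one step cannot pass from the $\varepsilon$-neighborhood of one sphere to that of another. Hence the orbit eventually stays within $\varepsilon$ of a single $S_x$.

*The spheres with $x<1$ attract a null set.* At a point of such a sphere, the matrix (15) is symmetric. It has eigenvector $e_1$ with eigenvalue $-A$, where $A=1/\beta_x+a-1>1$. Each of its other eigenvalues equals either $1-ax$ or $1-ax_i-x_i^2/\beta_x$ for some $i\ge2$, and these all lie in $(-A,1)$.

Lemma 11 therefore applies with $G=F_\rho$ and some $A''>1$. The condition $|\chi_{t,1}|\le2\varepsilon$ holds because $S_x\subset e_1^\perp$. So each line parallel to $e_1$ contains at most one point whose orbit stays within $\varepsilon$ of $S_x$ forever. These points form a null set, and so do all their preimages.

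*The remaining orbits converge.* At $\pm\beta e_1$ we have $\|DF\|=\nu<1$. For small $\varepsilon$ and $\rho$, the map $F_\rho$ therefore sends the closed $\varepsilon$-ball around each of these points into the other ball, with a contraction factor bounded away from one. The contraction principle gives a unique two-cycle in these balls, which attracts all their points. Its distance from $\pm\beta e_1$ is $O(\sup_{\mathcal B\setminus\{0\}}\|F_\rho-F\|)=o(1)$, and so $\|DF_\rho\|=\nu+o(1)$ on the cycle. ∎

## 7 Conclusions and Open Problems

Theorems 1 and 3 show that, up to logarithms, the time SAM needs to settle on a quadratic from a Gaussian start is $1/h+1/g$, unless the step size is close to $1/\lambda_1$. The first term is the time scale of gradient descent, and the second is that of the power method. Near $\eta=1/\lambda_1$, the descent suppresses the top component so strongly that the two time scales can multiply. Theorem 12 shows that the cycle persists for non-quadratic losses.

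Several questions remain. Our lower bounds send one parameter at a time to its limit, and they do not show that the lower-order term $g^{-1}\log(KL/(\delta gh))$ is necessary. Theorem 12 gives no bound on the time to reach the cycle. Such a bound would need a substitute for the monotonicity used in Lemma 6. Finally, momentum accelerates both gradient descent and the power method, and we do not know whether it also shortens the settling time of SAM.
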